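# On Dissimilarity Functions That Are Good for Every Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many dissimilarity based learners are built from one stump: draw an example from each class, and give the test object the label of the nearer one. We ask for which dissimilarity functions this stump, or any other rule on one pair of examples that is invariant to order-preserving transformations, beats chance on every problem whose two classes differ. We give a complete answer for separable metric spaces in which ties have probability zero. Such a rule exists exactly when the space is a hierarchy or carries one of two kinds of linear order. The candidate rules reduce to a family with one parameter $\alpha\in[-1,1]$. For $0<|\alpha|<1$ the rule succeeds exactly on the coherent hierarchies whose deviation from a line, recorded as a graph, has spectral radius at most $(1-|\alpha|)/2|\alpha|$. The stump has $\alpha=1/3$, so its deviations must form a matching. When ties are allowed, a metric on which the stump is never worse than chance lies within a factor 3 of an ultrametric, and 3 is optimal.

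## 1. Introduction

When objects are known only through their dissimilarities, a learner needs some link between being close and having the same label. Balcan and Blum (2006) expressed such links as goodness conditions on a similarity function. Wang, Yang and Feng (2007) gave conditions that use only comparisons, and so survive any order-preserving transformation of the dissimilarity. The weakest is *pseudo goodness*: an object should be nearer to a random example of its own class than to a random example of the other class, with probability above $1/2$. Equivalently, the stump built on a random pair should beat chance. Their algorithm DBoost builds its base classifiers on such pairs, drawn from a distribution that changes in every round. Kar and Jain (2011) and Perrot and von Luxburg (2019) developed related methods.

Goodness is assumed there for one problem at a time. If numerical values may be used, some dissimilarities serve all problems at once. On a bounded metric space, let a random guess for $x$ be biased in proportion to $d(x,b)-d(x,a)$, where $a$ and $b$ are the two examples. Its advantage is a multiple of the energy distance between the classes. This is always nonnegative exactly when the metric has negative type (Schoenberg, 1938). It is positive for all distinct classes under the stronger condition of strong negative type, which holds in Euclidean space (Lyons, 2013).

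The order-invariant case behaves differently. Bleakley and Ramdas (2026) study classification from one example per class, and exhibit distributions on the real line for which the stump is worse than chance. To our knowledge, it has not been asked on which spaces the stump always works, or whether another order-invariant rule can replace it.

In this paper we answer both questions by determining, for every order-invariant rule, the tie-free spaces on which it never falls below chance. We also show that there is no separate "strong" notion: a nontrivial rule that never falls below chance is strictly above it whenever the classes differ. On an interval essentially one rule works, and it is not the stump. On a planar region none works. On the middle-thirds Cantor set the stump does.

Some ingredients come from earlier work. The rank of the within-class side of a triangle is the statistic of the triangle test of Liu and Modarres (2011). Its outlying and central vertices were used by Heikinheimo and Ukkonen (2013) and by Kleindessner and von Luxburg (2017). The threshold $(1-\alpha)/2\alpha$, and the method of projecting away a large set found by Ramsey's theorem, belong to the theory of equiangular lines (Lemmens & Seidel, 1973; Balla et al., 2018; Jiang et al., 2021).

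Section 2 contains the classification. Section 3 treats the stump, including spaces with ties. Section 4 gives examples, and Section 5 concludes.

## 2. Theory

### 2.1. Notations

Let $(X,d)$ be a separable metric space and $\mu$ a Borel probability measure with support $X$. The results of this section are unchanged by an order-preserving transformation of $d$. We assume that ties have probability zero:

$$\mu^3\{(x,a,b):d(x,a)=d(x,b)\}=0. \tag{1}$$

Then $\mu$ has no atoms. Every density on $\mathbb R^m$ satisfies (1), as does every atomless measure on the line.

A *problem* is a pair of probability measures $P,Q\ll\mu$, the distributions of two equally likely classes. We write $h=P-Q$ and $\nu=(P+Q)/2$. A *rule* sees $a\sim P$, $b\sim Q$ and an independent test object $x$, and returns a possibly random label $\pm1$. Its expected output $f(x,a,b)$ may depend only on the ordering of $d(x,a)$, $d(x,b)$ and $d(a,b)$. Its accuracy is

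$$\operatorname{acc}(f)=\frac12+\frac14\iiint f(x,a,b)\,dh(x)\,dP(a)\,dQ(b). \tag{2}$$

The *stump* is $f=\operatorname{sgn}[d(x,b)-d(x,a)]$, with $\operatorname{sgn}0=0$. We write $J$ for the all-ones matrix.

A finite set $F\subset X$ is *generic* if each of its triangles has three different side lengths. A finite sample from $\mu$ is almost surely generic. The vertices opposite the shortest, medium and longest sides of a triangle have the *roles* *far*, *mid* and *central* respectively.

To *blow up* a generic $F$ is to replace each $x\in F$ by $\mu$ conditioned on a small ball about $x$. We take the balls so small that three points from different balls have the roles of their centers, and that when exactly two share a ball the third is far. Points drawn from the same ball are exchangeable.

**Definition 1** *A rule is* safe *if its accuracy is at least $1/2$ on every problem and exceeds $1/2$ on some problem. It is* universally good *if its accuracy exceeds $1/2$ whenever $P\ne Q$.*

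### 2.2. Reduction to One Parameter

For real $\alpha$, let $W(b;x,a)$ equal $1$, $\alpha$ or $-\alpha$ according as $b$ is far, mid or central in the triangle $bxa$. The three scores in a triangle sum to 1. For a finite measure $\pi\ll\mu$ and a signed measure $g\ll\mu$ with $g(X)=0$, put

$$q_\pi(g)=\iiint W(b;x,a)\,dg(x)\,dg(a)\,d\pi(b),\qquad \Gamma_\alpha(P,Q)=q_\nu(h).$$

For generic $F$ and $b\in F$, let $G_b$ be the matrix indexed by $F\setminus\{b\}$ with diagonal entries $4/3$ and off-diagonal entries $W(b;x,a)+1/3$.

**Proposition 2** *Every safe rule satisfies $\operatorname{acc}(f)=1/2+c\,\Gamma_\alpha$ on all problems, for some $c>0$ and $\alpha\in[-1,1]$. For each $\alpha$ the following are equivalent:*

1. *$\Gamma_\alpha\ge0$ on all problems;*
2. *$q_\pi(g)\ge0$ for all $\pi$ and $g$;*
3. *$G_b$ is positive semidefinite for all generic $F$ and all $b\in F$.*

**Proof:** We begin with the equivalence. Assume 1, and normalize so that $\pi,g^+,g^-$ are probability measures. Apply 1 to the pair $(1-\varepsilon)\pi+\varepsilon g^\pm$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives 2.

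Assume 2 and blow up $F$. By exchangeability, the mean values of $W$ on the triples of balls $(b;x,x)$, $(b;x,b)$ and $(b;b,b)$ are $1$, $0$ and $1/3$. Put $\pi$ on the ball of $b$. Let $g$ give arbitrary masses $v_x$ to the other balls, and mass $-\sum v_x$ to that of $b$. Then $q_\pi(g)=v^TG_bv$, which gives 3.

Assume 3. Draw $b,x_1,\dots,x_n$ from $\nu$ and let $v_i=(dh/d\nu)(x_i)/n$. The expectation of $v^TG_bv$ tends to $\Gamma_\alpha$, which gives 1.

Now let $f$ be safe. Its symmetric part $f_s=[f(x,a,b)+f(x,b,a)]/2$ depends only on the role of $x$. Call its values $u_{\rm far},u_{\rm mid},u_{\rm cen}$. Blow up a triangle and take $P,Q=\pi\pm\varepsilon g$, where $\pi$ charges all three balls. The term of (2) linear in $\varepsilon$ must vanish for all such $\pi$ and $g$. So the mean of $f_s$ on a triple of balls $(x,a,b)$ does not depend on $x$. Comparing $(x,a,b)$ with $(a,a,b)$ shows that each of the three values equals $(u_{\rm mid}+u_{\rm cen})/2$. Thus $f_s$ is constant and contributes nothing to (2).

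We may therefore take $f$ antisymmetric in $a,b$. Substituting $P,Q=\nu\pm h/2$ gives

$$\operatorname{acc}(f)=\frac12+\frac18\iiint\big[f(x,a,b)+f(a,x,b)\big]\,dh(x)\,dh(a)\,d\nu(b). \tag{3}$$

The bracket depends only on the role of $b$. Adding a constant to it changes nothing, so we may write its values as $\kappa,\beta,-\beta$. The argument from 1 to 3 shows that the $2\times2$ matrices with diagonal $4\kappa/3$ and off-diagonal entry $\kappa/3\pm\beta$ are positive semidefinite. Hence $|\beta|\le\kappa$. The rule sometimes beats chance, so $\kappa>0$, and we take $\alpha=\beta/\kappa$. □

A blown-up pair of points gives $\Gamma_\alpha=4/3$. We therefore call $\alpha$ *safe* when the three conditions hold. By (3), each $\alpha\in[-1,1]$ is realized by the rule

$$R_\alpha(x,a,b)=\tfrac12\big[W(b;x,a)-W(a;x,b)\big].$$

The rule $R_0$ votes against an example that is far. The rule $R_1$ votes for an example that is central, and $R_{-1}$ for one that is mid. Each tosses a coin if neither example has that role. For the stump the bracket in (3) takes the values $2,0,-2$, so

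$$\operatorname{acc}(\text{stump})=\tfrac12+\tfrac38\,\Gamma_{1/3}. \tag{4}$$

### 2.3. Necessary and Sufficient Conditions

Each of the three roles gives rise to a structure.

**Definition 3** *A generic set $F$ is*

- hierarchical *if it is the leaf set of a rooted binary tree in which the shortest side of each triangle joins the two leaves with the lowest common ancestor;*
- Robinsonian *if it has a linear order in which $x<y<z$ implies $d(x,z)>\max\{d(x,y),d(y,z)\}$;*
- mediant *if it has a linear order in which $x<y<z$ implies that $d(x,z)$ lies between $d(x,y)$ and $d(y,z)$.*

*The space $X$ has one of these properties if all its generic subsets have it.*

The first is a binary form of the strict separation of Balcan et al. (2008). The second is the classical seriation condition of Robinson (1951).

**Lemma 4** *Let $F$ be generic. Regard each relation below as reflexive on $F\setminus\{b\}$.*

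1. *$F$ is hierarchical if and only if, for every $b$, "$b$ is far in $bxa$" is an equivalence relation between $x$ and $a$.*
2. *$F$ is Robinsonian if and only if, for every $b$, "$b$ is not central in $bxa$" is an equivalence relation. The same holds with mediant and mid.*

**Proof:** In a tree the classes are the subtrees hanging from the path between $b$ and the root. In a linear order they are the two sides of $b$. It remains to prove the converses.

For 1, let $x,x'$ be a closest pair of $F$. They are equivalent as seen from every other point. Hence $y$ is far in $xyz$ exactly when it is far in $x'yz$, and likewise for $z$. Build a tree for $F\setminus\{x'\}$ by induction, and split the leaf $x$ into $x$ and $x'$.

For 2, call the vertex with the given role the *pivot*. Consider four points. By transitivity, none is the pivot of exactly one of their four triangles. So two of them, $b$ and $c$, are pivots twice each. If $b$ were the pivot of both triangles containing $b$ and $c$, only one triangle would be left for $c$. Hence the other points can be named $x,y$ so that $b$ is the pivot of $xbc$ and $xby$, and $c$ of the remaining two. In the order $x,b,c,y$, the pivot of each triangle lies between its other vertices.

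Now choose $e,e'\in F$ to maximize the number of $y$ that are the pivot of $eye'$. Suppose $e$ is the pivot of some triangle. Then it has at least two classes, so it is the pivot of $wee'$ for some $w$. By the four-point case, the pair $w,e'$ has a larger count, a contradiction. So $e$ is never a pivot. Put $e$ first, and let $x<y$ mean that $x$ is the pivot of $exy$. On any four points including $e$, this is the order found above. Thus it is transitive and describes all pivots. □

In a hierarchical set, call the classes in Lemma 4(1) the *branches* at $b$. If $x$ and $a$ lie in different branches, then $b$ is mid or central. On the real line, $b$ is mid exactly when the two branches lie on the same side of it. The next definition measures departure from that pattern.

**Definition 5** *A hierarchical space is* coherent *if, for every generic $F$ and $b\in F$, the role of $b$ in $bxa$ depends only on the branches containing $x$ and $a$. The* sign matrix *$S_b$ is then indexed by the branches. It has zero diagonal, entry $+1$ where $b$ is mid, and entry $-1$ where $b$ is central.*

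*For such a matrix $S$ and a vector $\sigma$ of signs, the* defect graph *$D(S,\sigma)$ joins distinct $i,j$ when $S_{ij}\ne\sigma_i\sigma_j$. Let $\lambda(S)$ be the least spectral radius of its adjacency matrix over all $\sigma$, and put*

$$\Lambda_+=\sup_{F,b}\lambda(S_b),\qquad \Lambda_-=\sup_{F,b}\lambda(-S_b).$$

The following is our main result.

**Theorem 6** *Under assumption (1):*

1. *$\alpha=0$ is safe if and only if $X$ is hierarchical.*
2. *$\alpha=1$ is safe if and only if $X$ is Robinsonian, and $\alpha=-1$ is safe if and only if $X$ is mediant.*
3. *For $0<|\alpha|<1$, $\alpha$ is safe if and only if $X$ is hierarchical and coherent, and*

$$\Lambda_{\operatorname{sgn}\alpha}\le\frac{1-|\alpha|}{2|\alpha|}. \tag{5}$$

**Proof:** If $G_b$ is positive semidefinite, it is the Gram matrix of vectors of squared length $4/3$. An entry equals $4/3$ exactly when the two vectors coincide, so these entries define an equivalence relation.

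For $\alpha=\pm1$ the entry is $-2/3$ when $b$ is the pivot and $4/3$ otherwise. Lemma 4(2) gives necessity in part 2. Conversely, a linear order gives at most two classes, and the $2\times2$ matrix with diagonal $4/3$ and off-diagonal $-2/3$ is positive definite.

For $|\alpha|<1$ the entry is $4/3$ exactly when $b$ is far, so safety makes $X$ hierarchical. On a hierarchical set with $\alpha=0$, $G_b$ is $J/3$ plus the indicator of an equivalence relation. This proves part 1.

Let $0<|\alpha|<1$. Equal vectors have equal rows, and $1/3+\alpha\ne1/3-\alpha$, so safety forces coherence. Merging equal rows, we see that a coherent space is safe exactly when

$$I+\alpha S_b+J/3\succeq0\quad\text{for all }F,b. \tag{6}$$

We show that (6) is equivalent to (5) for $\alpha>0$. For $\alpha<0$ the same proof applies to the matrices $-S_b$.

Conjugation by $\operatorname{diag}(\sigma)$ turns $S$ into $J-I-2D(S,\sigma)$. Therefore

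$$I+\alpha S-\alpha\sigma\sigma^T\succeq0\iff(1-\alpha)I-2\alpha D(S,\sigma)\succeq0. \tag{7}$$

The right side says that $D(S,\sigma)$ has spectral radius at most $(1-\alpha)/2\alpha$. In particular (5) implies (6).

Assume (6), and fix a sign matrix $S=S_b$ of order $n$. We must find $\sigma$ satisfying (7). Blow up $F$, and draw two points $b_1,b_2$ from the ball of $b$ and one from every other ball. The result is almost surely generic. The branches at $b_1$ are the old ones together with $\{b_2\}$, and symmetrically at $b_2$. In every triangle $b_1b_2z$, one of $b_1,b_2$ is mid and the other is central. So for some sign vector $t$, both of

$$\begin{pmatrix}S&t\\t^T&0\end{pmatrix},\qquad\begin{pmatrix}S&-t\\-t^T&0\end{pmatrix}$$

are sign matrices of $X$. We do not control $t$, but we may choose between $t$ and $-t$ and then repeat the operation.

At each step, the first $n$ coordinates of the two available columns form one of $2^{n-1}$ pairs $\pm\sigma$. On successive occurrences of the same pair, choose the two signs alternately. After $2^nM$ steps there is a $\sigma$ such that $M$ new columns begin with $\sigma$ and $M$ begin with $-\sigma$.

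Given $N$, take $M$ large. The bipartite Ramsey theorem yields sets $U,U'$ of $N$ columns of the two kinds such that all entries between $U$ and $U'$ have one sign $s$. Some pair $(\sigma,s)$ occurs for infinitely many $N$. Fix it.

Take $v\in\mathbb R^n$ and reals $p,p'$ with $p+p'=-\sum v_i$. Apply (6) to the vector equal to $v$ on the original indices, $p/N$ on $U$, $p'/N$ on $U'$, and zero elsewhere. Its coordinates sum to zero, so $J$ contributes nothing. Bound the entries inside $U$ and inside $U'$ by 1, and let $N\to\infty$:

$$0\le v^T(I+\alpha S)v+2\alpha(p-p')\langle v,\sigma\rangle+\alpha(p+sp')^2.$$

If $s=1$, the last term is determined by $v$ while $p-p'$ is arbitrary. This is impossible for $v=\sigma$. Hence $s=-1$, and choosing $p-p'=-\langle v,\sigma\rangle$ gives

$$v^T(I+\alpha S)v\ge\alpha\langle v,\sigma\rangle^2.$$

This is the left side of (7). □

### 2.4. Safe Rules Always Beat Chance

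The matrices $G_b$ are often singular. Nevertheless the accuracy cannot equal $1/2$ for distinct classes, even when (5) holds with equality.

**Theorem 7** *Every safe rule is universally good.*

**Proof:** Let $\alpha$ be safe and $q_\nu(h)=0$. We show that $h=0$. Null sets are taken with respect to $\nu$. Put $\phi(b,x)=\int W(b;x,a)\,dh(a)$.

*Step 1: $\phi=0$ almost everywhere.* For a Borel set $B$, the forms $q_{\nu|B}$ and $q_{\nu|X\setminus B}$ are nonnegative by Proposition 2. So both vanish at $h$. By the Cauchy–Schwarz inequality,

$$\int_B\int\phi(b,x)\,dg(x)\,d\nu(b)=0$$

for every $g\ll\nu$ of total mass zero. Hence $\phi(b,x)=c(b)$ almost everywhere, for some function $c$. Since the scores sum to 1,

$$\psi(b,x):=\phi(b,x)+\phi(x,b)=\int[1-W(a;b,x)]\,dh(a).$$

The integrand vanishes when $a$ is far, and so whenever $d(a,b)>2d(b,x)$. For almost every triple,

$$2c(b)=\psi(b,x)+\psi(b,x')-\psi(x,x').$$

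Let $x,x'\to b$. As $|h|$ has no atoms, we get $c(b)=0$.

*Step 2: a family of sets of $h$-measure zero.* If $|\alpha|=1$, let $C(b,x)$ be the set of $a$ that are the pivot of $bxa$. If $|\alpha|<1$, let it be the set of $a$ for which $x$ is far in $bxa$. We claim that $h(C(b,x))=0$ for almost all $(b,x)$. For $|\alpha|=1$ this quantity is $\psi(b,x)/2$, and for $\alpha=0$ it is $\phi(x,b)$.

In the remaining case write $C=C(b,x)$ and $C'=C(x,b)$. Then $\nu(C)>0$, and

$$\psi(b,x)=h(C)+h(C')+\alpha\int_C\operatorname{sgn}[d(x,b)-d(x,a)]\,dh(a)+\alpha\int_{C'}\operatorname{sgn}[d(b,x)-d(b,a)]\,dh(a).$$

Replace $b$ by a typical $b'\in C$, which lies in the same branch at $x$. The sets $C$ and $C'$ change only by null sets, and the last integral is unchanged by coherence. Since $\psi=0$, the quantity

$$\int_C\operatorname{sgn}[d(x,b')-d(x,a)]\,dh(a)$$

is the same for almost all $b'\in C$. As $d(x,b')$ approaches its essential infimum and supremum on $C$, this tends to $-h(C)$ and $h(C)$ respectively, by (1). So $h(C)=0$.

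*Step 3: these sets determine $h$.* Draw $z_1,z_2,\dots$ from $\nu$ and consider the sets $C(z_i,z_j)$, $i\ne j$. Almost surely they all have $h$-measure zero. Each lies within distance $2d(z_i,z_j)$ of $z_i$.

Up to null sets, the intersection of two of them is empty or is again one of them. For $|\alpha|=1$ this holds because they are order intervals. For $|\alpha|<1$ they are nested or disjoint. Otherwise, typical points of their intersection and two differences would give a generic set with two crossing subtrees.

Almost every $a$ lies in arbitrarily small sets of the family. For $|\alpha|<1$, choose $z_j$ near $a$ and $z_i$ much nearer. For $|\alpha|=1$, fix a ball from a countable base and draw $a$ from $\nu$ conditioned on it. By exchangeability, $a$ lies between two of the first $n$ sample points in that ball with probability $1-2/(n+1)$.

Thus every open set is, up to a null set, a countable union of members of the family. By inclusion–exclusion and a limit, it has $h$-measure zero. Hence $h=0$. □

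### 2.5. Discussion of the Conditions

**Corollary 8** *A universally good rule exists if and only if $X$ is hierarchical, Robinsonian or mediant. The set of safe parameters is one of*

$$\emptyset,\quad\{-1\},\quad\{0\},\quad\{1\},\quad[0,\alpha^*],\quad[-\alpha^*,0],$$

*where $0<\alpha^*\le1$. If $\alpha^*>1/5$, then for some integer $n\ge2$,*

$$\alpha^*=\frac1{1+4\cos(\pi/n)}\in\Big\{1,\ \frac13,\ \frac1{1+2\sqrt2},\ \frac1{2+\sqrt5},\ \dots\Big\}.$$

**Proof:** The first claim follows from Proposition 2 and Theorems 6 and 7. The safe set is closed and convex, because $\Gamma_\alpha$ is affine in $\alpha$.

Suppose that $\Lambda_+$ and $\Lambda_-$ were both finite. The splitting operation gives arbitrarily large sign matrices $S$, and a graph of spectral radius $\lambda$ has degrees at most $\lambda^2$. So some three indices would span no edge in the optimal defect graph of either $S$ or $-S$. Then $S_{ij}S_{jk}S_{ki}$ would equal both $1$ and $-1$.

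The list now follows from Theorem 6, with $\alpha^*=1/(1+2\Lambda_\pm)$. Finally, a finite graph of spectral radius less than 2 has spectral radius $2\cos(\pi/n)$ for an integer $n\ge2$ (Smith, 1970). These values accumulate only at 2. □

**Corollary 9** *If $X$ contains a connected set with more than one point, only $\alpha=1$ can be safe. If $X\subset\mathbb R^m$ has nonempty interior and $m\ge2$, no rule is safe.*

**Proof:** A connected set gives, for every $\varepsilon$, a finite chain with links shorter than $\varepsilon$ and diameter bounded below. A small perturbation makes the chain generic.

If the chain is hierarchical, some link crosses the split at the root. Every point is then within $\varepsilon$ of an end of that link, so the diameter is at most $3\varepsilon$. If it is mediant, any two neighbors in the order lie weakly between the ends of some link, and so are within $4\varepsilon$ of each other. In a mediant order no distance exceeds the largest distance between neighbors. Both cases fail for small $\varepsilon$.

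For the second claim, perturb an equilateral triangle together with its center. The center is central in three triangles, which is impossible in a linear order of four points. □

These failures do not depend on label noise. Since $\mu$ is atomless, there are sets $A_n$ whose indicators tend weak* to $1/2$. Condition $P$ on $A_n$ and $Q$ on its complement. The resulting problems are noiseless, and their accuracies (2) converge to the original one.

## 3. Consequences for the Stump

With equally likely classes, $d$ is pseudo $\gamma$-good in the sense of Wang et al. (2007) exactly when the stump has accuracy at least $1/2+\gamma$. At $\alpha=1/3$ the bound in (5) is 1, and the graphs of spectral radius at most 1 are the matchings. Hence (4) and Theorems 6 and 7 give the following.

**Corollary 10** *Under (1), the following are equivalent:*

1. *For every problem with $P\ne Q$, $d$ is pseudo $\gamma$-good for some $\gamma>0$.*
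2. *$X$ is hierarchical and coherent, and the branches at each point $b$ of each generic set can be divided into two sides as follows. Apart from a set of disjoint exceptional pairs of branches, $b$ is central exactly for the pairs on opposite sides.*

We now drop (1), and let the stump break ties by a fair coin. The spaces on which it never falls below chance can still be identified up to bi-Lipschitz equivalence.

**Theorem 11** *Let $(X,d)$ be any metric space on which the stump has accuracy at least $1/2$ for all finitely supported $P,Q$. Then there is an ultrametric $u$ with $u\le d\le3u$. The constant 3 cannot be lowered, and every ultrametric satisfies the hypothesis.*

**Proof:** Identity (3) uses only antisymmetry. Arguing as in Proposition 2 with point masses, the hypothesis is equivalent to positive semidefiniteness of

$$H_b(x,a)=2+\operatorname{sgn}[d(x,b)-d(x,a)]+\operatorname{sgn}[d(a,b)-d(x,a)]$$

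on $X\setminus\{b\}$, for every $b$. The diagonal entries are 4.

Fix $r$ and join two points when their distance is at most $r$. Let $x_1x_2x_3x_4$ be an induced path. Then $H_{x_1}(x_3,x_4)=4$, so the rows of $x_3$ and $x_4$ agree. Thus

$$3+\operatorname{sgn}[d(x_1,x_2)-d(x_2,x_3)]=H_{x_1}(x_2,x_3)=H_{x_1}(x_2,x_4)\le2.$$

So the first edge of such a path is strictly shorter than the second. In an induced path $x_1\cdots x_5$, apply this to $x_2x_3x_4x_5$ and to $x_4x_3x_2x_1$. Each of the two middle edges would be shorter than the other. Hence there is no such path, and any two points in one component are joined by at most three edges.

Let $u(x,y)$ be the infimum of the $r$ for which $x$ and $y$ are in one component. This is an ultrametric with $u\le d\le3u$.

For small $\eta>0$, the set $\{0,1,2+\eta,3+\eta\}\subset\mathbb R$ is generic, hierarchical and Robinsonian. Its matrices $G_b$ are positive semidefinite at $\alpha=0$ and $\alpha=1$. They are therefore so at $\alpha=1/3$, where $3G_b=H_b$. Every ultrametric $u\le d$ has $u(0,3+\eta)\le1+\eta$, so 3 is optimal.

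Finally, for an ultrametric,

$$H_b(x,a)=1+\mathbf 1[d(x,b)=d(a,b)]+2\cdot\mathbf 1[d(x,a)<d(x,b)],$$

and both indicators define equivalence relations. □

In Euclidean space the stump can fail badly, and the order of its worst case is easy to find.

**Proposition 12** *In $\mathbb R^m$, $m\ge2$, the infimum of the accuracy of the stump over problems with densities lies between $1/(2m+2)$ and $2/(m+1)$.*

**Proof:** Draw $x,x'\sim P$ and $y,y'\sim Q$. No $m+2$ vectors in $\mathbb R^m$ have pairwise negative inner products. Turán's theorem, applied to a large sample as in Katona (1969), shows that $\langle x-y,x'-y'\rangle\ge0$ with probability at least $1/(m+1)$. Now

$$2\langle x-y,x'-y'\rangle=(|x-y'|^2-|x-x'|^2)+(|y-x'|^2-|y-y'|^2).$$

On that event, the stump built on $x',y'$ almost surely classifies $x$ or $y$ correctly. This gives the lower bound.

For the upper bound, take two regular simplices of unit vectors in orthogonal subspaces of dimension $r=\lfloor m/2\rfloor$. Spread each class uniformly over small balls about the vertices of one simplex. Distances between the simplices are shorter than their edges. So the stump is right only when the test object shares a ball with the example of its own class, which has probability $1/(r+1)$. □

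## 4. Examples

**The line.** An interval is Robinsonian and connected, so its only safe parameter is $\alpha=1$. Here $\Gamma_1=4\int(F_P-F_Q)^2d\nu$, a Cramér–von Mises distance between the distribution functions. The middle-thirds Cantor set is both Robinsonian and hierarchical, so its safe set is $[0,1]$. On it the stump beats chance for any two distinct atomless distributions.

**Every value in the discrete list occurs.** Let $D$ be a graph on $\{1,\dots,m\}$ with spectral radius $\lambda$. For distinct positive integers $i,j$, put $T_{ij}=-1$ on the edges of $D$ and $T_{ij}=1$ otherwise, and put $T_{ii}=0$. By diagonal dominance there are unit vectors $u_1,\dots,u_{m+1}\in\mathbb R^{m+1}$ with $\langle u_i,u_j\rangle=T_{ij}/(m+1)$ for $i\ne j$. Set $u_i=u_{m+1}$ for all $i>m$. For small $\rho>0$, let $\mu$ be the law of $\sum_i\epsilon_i\rho^iu_i$, with independent fair bits $\epsilon_i$.

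If the digits of $x$ first differ from those of $b$ at place $i$, then

$$x-b=\sigma_i\rho^i(u_i+O(\rho)),\qquad\sigma_i=1-2\epsilon_i(b).$$

So the space is hierarchical. If $a$ first differs from $b$ at place $j>i$, then

$$|x-b|^2-|x-a|^2=2\rho^{i+j}\big(\sigma_i\sigma_j\langle u_i,u_j\rangle+O(\rho)\big).$$

Hence (1) holds, the space is coherent, and its sign matrices are the finite principal submatrices of $(\sigma_i\sigma_jT_{ij})$. This gives $\Lambda_+\le\lambda$.

On the first $n$ indices, any sign vector other than $\pm\sigma$ produces a defect graph with a vertex of degree at least $n/2-m$. Taking $n$ large gives $\Lambda_+=\lambda$, so the safe set is $[0,1/(1+2\lambda)]$. Paths give all the values listed in Corollary 8. A single edge gives a Cantor set in $\mathbb R^3$ that is not Robinsonian, although the stump is universally good on it. The exceptional pairs in Corollary 10 are therefore needed.

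**The mediant case is needed.** Let $Y\subset[0,1]$ be the two-piece Cantor set of ratio $1/10$. Let $\ell(s,t)$ be the length of the smallest construction interval containing $s$ and $t$. Then $d_Y=3\ell(s,t)-|s-t|$ is a metric, and it is mediant in the usual order.

Take four copies of $Y$, each with its natural measure and the metric $d_Y/10$. For $i<j$, let the distance from $s$ in copy $i$ to $t$ in copy $j$ be $d_{ij}+(s-t)/10$, where

$$d_{12}=20,\quad d_{13}=21,\quad d_{14}=23,\quad d_{34}=25,\quad d_{24}=27,\quad d_{23}=30.$$

This metric is mediant in the lexicographic order. Copy 4 is far in the triangles 124 and 134, but not in 234. So the space is not hierarchical, and its safe set is $\{-1\}$.

## 5. Conclusion and Discussion

We have determined when one example from each class and the ordering of three dissimilarities suffice to beat chance on every problem. With numerical values, every bounded Euclidean set allows this. With order alone, and in the absence of ties, the space must be a hierarchy or one of two kinds of line. Outside these spaces, pseudo goodness is a real assumption about the labels. The stump occupies a boundary position: $1/3$ is the largest positive parameter that can be safe on a space that is not Robinsonian.

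Two questions remain. When ties have positive probability, Theorem 11 covers only the stump and describes the spaces only up to a factor 3. The case of three examples is also open. With two examples from each class there is always a safe rule. One pair defines a ball $B$, and the other pair $a,b$ gives $f=\mathbf 1_B(x)[\mathbf 1_B(a)-\mathbf 1_B(b)]$. Its advantage is $\frac14E[(P(B)-Q(B))^2]$, a variant of the ball divergence of Pan et al. (2018).

## References

Balcan, M.-F., & Blum, A. (2006). On a theory of learning with similarity functions. *International Conference on Machine Learning*.

Balcan, M.-F., Blum, A., & Vempala, S. (2008). A discriminative framework for clustering via similarity functions. *ACM Symposium on Theory of Computing*.

Balla, I., Dräxler, F., Keevash, P., & Sudakov, B. (2018). Equiangular lines and spherical codes in Euclidean space. *Inventiones Mathematicae*, *211*, 179–212.

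Bleakley, K., & Ramdas, A. (2026). Extreme classification: Beating chance with one training example from each class. arXiv:2609.20897.

Heikinheimo, H., & Ukkonen, A. (2013). The crowd-median algorithm. *AAAI Conference on Human Computation and Crowdsourcing*.

Jiang, Z., Tidor, J., Yao, Y., Zhang, S., & Zhao, Y. (2021). Equiangular lines with a fixed angle. *Annals of Mathematics*, *194*, 729–743.

Kar, P., & Jain, P. (2011). Similarity-based learning via data driven embeddings. *Advances in Neural Information Processing Systems*.

Katona, G. O. H. (1969). Graphs, vectors and inequalities in probability theory (in Hungarian). *Matematikai Lapok*, *20*, 123–127.

Kleindessner, M., & von Luxburg, U. (2017). Lens depth function and k-relative neighborhood graph: Versatile tools for ordinal data analysis. *Journal of Machine Learning Research*, *18*.

Lemmens, P. W. H., & Seidel, J. J. (1973). Equiangular lines. *Journal of Algebra*, *24*, 494–512.

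Liu, Z., & Modarres, R. (2011). A triangle test for equality of distribution functions in high dimensions. *Journal of Nonparametric Statistics*, *23*, 605–615.

Lyons, R. (2013). Distance covariance in metric spaces. *Annals of Probability*, *41*, 3284–3305.

Pan, W., Tian, Y., Wang, X., & Zhang, H. (2018). Ball divergence: Nonparametric two sample test. *Annals of Statistics*, *46*, 1109–1137.

Perrot, M., & von Luxburg, U. (2019). Boosting for comparison-based learning. *International Joint Conference on Artificial Intelligence*.

Robinson, W. S. (1951). A method for chronologically ordering archaeological deposits. *American Antiquity*, *16*, 293–301.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, *44*, 522–536.

Smith, J. H. (1970). Some properties of the spectrum of a graph. In *Combinatorial structures and their applications*, 403–406. Gordon and Breach.

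Wang, L., Yang, C., & Feng, J. (2007). On learning with dissimilarity functions. *International Conference on Machine Learning*.
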